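# Incremental learning of iterated dependencies: a proof by pumping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Categorial Dependency Grammars (CDG) express optional and repeatable dependencies by iterated types. They are not learnable from dependency structures in general, but Béchet, Dikovsky and Foret showed that the $K$-star revealing CDG are incrementally learnable in the limit. We give a simpler proof of this theorem, for every $K\ge 2$ and with discontinuous dependencies. When types are read as regular expressions, the $K$-star generalization of a grammar turns out to be its closure under one pumping rule. The correctness of the inference algorithm then reduces to a chain of inclusions, and its convergence to a bound on the length of a string. The same chain gives a learner whose hypotheses are all $K$-star revealing.

**Keywords** Grammatical inference · Categorial dependency grammar · Incremental learning · Iterated types · Pumping

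## 1 Introduction

This paper is about the proof of the main theorem of Béchet and Foret (2021, Theorem 5), on the inference of dependency grammars from positive examples.

### 1.1 Categorial dependency grammars

A CDG (Dikovsky 2004; Dekhtyar et al. 2015) gives each word finitely many types, which list the dependencies the word takes part in. An iterated argument $d^*$ allows any number of subordinates through the dependency $d$, as is needed for the modifiers of a noun or a verb. An example shows these subordinates, but not whether an iterated argument produced them. The learner has to decide where to put the stars.

### 1.2 Grammatical inference

In the model of Gold (1967), a learner reads an enumeration of a language and must settle on a correct grammar. With iterated types, even CDG with one type per word are not learnable from strings (Béchet et al. 2004), and unrestricted CDG are not learnable from dependency structures (Béchet and Foret 2021). Béchet et al. (2010) obtained a positive result for *$K$-star revealing* grammars, which do not distinguish $K$ consecutive repetitions of a dependency from its iteration. Other forms of iteration are treated in Béchet et al. (2011), and the syntactically defined *simple $K$-star* grammars in Béchet and Foret (2016, 2021).

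Related ideas are familiar in grammatical inference. Fernau (2005) infers regular expressions from blocks of repeated letters. Heinz (2010) studies learners that accumulate features of their examples. Learning the closed sets of a closure operator is the subject of de Brecht et al. (2006).

### 1.3 Main results of the paper

We reprove that the $K$-star revealing CDG are incrementally learnable from dependency structures, by the original algorithm $\mathbf{TGE}^{(K)}$. Our point of comparison is the proof of Béchet and Foret (2021, Sect. 4); we know of no simpler one in the literature.

That proof matches each inferred type with a particular type of the generalized target grammar. For this it introduces repetition blocks, patterns with gaps and superposition, and it argues twice about a type of minimum length. We compare the *sets of strings* that two grammars denote, so no matching is needed (Table 1).

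**Table 1** The two proofs

| Step | Béchet and Foret (2021) | This paper |
|---|---|---|
| Auxiliary notions | Blocks, gaps, patterns, superposition, R-decomposition | Instances of a type, one pumping rule |
| No overgeneralization | Unique decomposition, two minimality arguments, comparison block by block | Lemma 2 and the chain (1) |
| Stabilization | Count of patterns and blocks | Bound on length |

The algorithm, the notion of vicinity and the division of correctness into four properties are due to Béchet, Dikovsky and Foret. Our Lemma 1 spells out facts about the calculus that their proof also uses, and Lemma 4 is their finiteness argument without patterns. The new step is Lemma 2. The proof relies on no cited result.

We also settle a point in the statement. Definition 7 of Béchet and Foret (2021) requires every hypothesis to lie in the class being learned, and those of $\mathbf{TGE}^{(K)}$ need not do so (Example 2). Our proof covers at the same time a variant that meets this requirement.

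### 1.4 Organization of the paper

Section 2 recalls the grammars and the learning model. The whole proof is in Sects. 3.1–3.4, and Sect. 3.5 justifies a convention on arcs. Section 4 deduces the result for simple $K$-star grammars, and Sect. 5 sums up.

## 2 Background

### 2.1 Categorial dependency grammars

**Definition 1 (Types and grammars)** A *type* is an expression
$$[l_m\backslash\cdots\backslash l_1\backslash h/r_1/\cdots/r_n]^P,\qquad m,n\ge 0 .$$
The *head* $h$ is a local dependency name or an anchor. Each *argument* $l_i$, $r_j$ is a local name, an anchor, or an *iterated* name $d^*$. The letter $d$ always denotes a local name: anchors are never iterated.

The *potential* $P$ is a string of *valencies*. Each valency name $e$ gives two *dual pairs*, $(\swarrow e,\nwarrow e)$ and $(\nearrow e,\searrow e)$. We call the first member of a pair *opening* and the second *closing*. The valencies $\nwarrow e$ and $\nearrow e$ are *positive*, and the other two are *negative*.

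A *CDG* is a finite set of *entries*, each assigning a type to a word.

**Definition 2 (Calculus)** The rules are the following, together with the mirror images of the first three for right arguments:
$$
\begin{array}{ll}
\mathbf L. & [c]^{P_1}\,[c\backslash\beta]^{P_2}\vdash[\beta]^{P_1P_2}\\
\mathbf I. & [d]^{P_1}\,[d^*\backslash\beta]^{P_2}\vdash[d^*\backslash\beta]^{P_1P_2}\\
\mathbf\Omega. & [d^*\backslash\beta]^{P}\vdash[\beta]^{P}\\
\mathbf D. & [\beta]^{P_1\,o\,P\,\bar o\,P_2}\vdash[\beta]^{P_1PP_2}
\end{array}
$$
Here $c$ is a local name or an anchor, and $(o,\bar o)$ is a dual pair. Types and valencies carry the position of their word in the sentence.

Rules $\mathbf L$ and $\mathbf I$ draw a *projective* arc, labelled by the consumed argument, from the position of the functor to that of the argument. The resulting type keeps the position of the functor.

Rule $\mathbf D$ requires that $P$ contain neither $o$ nor $\bar o$ (the *first available* condition), and that the two cancelled valencies have different positions. It draws a *discontinuous* arc, labelled by their name, from the positive one to the negative one.

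A *derivation* chooses an entry for each position of a sentence and reduces the sequence of types to $[S]$ with empty potential, where $S$ is a distinguished local name. Its *dependency structure* (DS) is the sentence with the arcs drawn, each marked as local, anchor or discontinuous. The set of DS derivable from the entries of $G$ is $\Delta(G)$.

We use two conventions.

- Rule $\mathbf D$ only inspects the projection of a potential on one dual pair. We therefore identify potentials that have the same projection on every pair. Algorithms print a fixed representative.
- Each use of $\mathbf D$ draws its own arc, so parallel arcs are not merged. The earlier proof assumes this tacitly when it reads potentials off a DS, and the theorem is false otherwise (Sect. 3.5).

### 2.2 Learnability and incrementality

A *training sequence* $\sigma$ for $G$ is an enumeration of $\Delta(G)$, with repetitions allowed. Its first $i$ terms are written $\sigma[i]$. The *flexibility order* $\le_{cr}$ on grammars is generated by two moves: adding an entry, and replacing $n\ge0$ consecutive arguments $d$ of an entry by $d^*$. In particular, $G\subseteq H$ implies $G\le_{cr}H$.

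**Definition 3 (Incremental learning)** An algorithm $\mathcal A$ *learns* a class of CDG if, for each $G$ in the class and each training sequence $\sigma$ for $G$, the grammars $\mathcal A(\sigma[i])$ are eventually equal to one grammar $H$ with $\Delta(H)=\Delta(G)$. It does so *incrementally* if on these sequences it is also

1. *monotonic*: $\mathcal A(\sigma[i])\le_{cr}\mathcal A(\sigma[j])$ for $i\le j$;
2. *faithful*: $\Delta(\mathcal A(\sigma[i]))\subseteq\Delta(G)$ for all $i$;
3. *expansive*: $\sigma[i]\subseteq\Delta(\mathcal A(\sigma[i]))$ for all $i$.

## 3 Incremental learning

Fix an integer $K\ge2$.

### 3.1 Instances and vicinities

We write the entry $w\mapsto[l_m\backslash\cdots\backslash l_1\backslash h/r_1/\cdots/r_n]^P$ as the string
$$l_m\cdots l_1\,\langle w,h,P\rangle\,r_1\cdots r_n .$$
The *centre* $\langle w,h,P\rangle$ counts as one letter, and so does each $d^*$.

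Such a string $t$, or any factor of it, is a regular expression. Its *instances* are obtained by replacing each occurrence of a letter $d^*$ by some power $d^k$, $k\ge0$. They form the set $[\![t]\!]$, and we put $[\![G]\!]=\bigcup_{t\in G}[\![t]\!]$. Once the exponents are chosen, each letter of the instance comes from one letter of $t$, called its *origin*.

**Definition 4 (Vicinity)** The *vicinity* of a position of a DS $D$ is the entry $l_m\cdots l_1\langle w,h,P\rangle r_1\cdots r_n$ in which:

- $w$ is the word at this position, and $h$ labels its incoming projective arc ($h=S$ if there is none);
- $l_m,\dots,l_1$ label its outgoing projective arcs to the left, from the nearest subordinate to the farthest, and $r_n,\dots,r_1$ do the same to the right;
- $P$ has one valency for each end of a discontinuous arc at this position, namely the one that rule $\mathbf D$ cancels to draw it, with closing valencies written first.

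The set of vicinities of $D$ is $V(D)$.

**Lemma 1** *Let $G$ and $H$ be CDG and let $D\in\Delta(G)$. Then $V(D)\subseteq[\![G]\!]$, and if $V(D)\subseteq[\![H]\!]$ then $D\in\Delta(H)$. In particular, $[\![G]\!]\subseteq[\![H]\!]$ implies $\Delta(G)\subseteq\Delta(H)$.*

*Proof* An argument $d^*$ that is used $k$ times by $\mathbf I$ and then removed by $\mathbf\Omega$ has the same effect as $k$ arguments $d$ consumed by $\mathbf L$. So a grammar and its set of instances derive the same structures. It thus suffices to show that, in a derivation of $D$ from entries without iteration, the entry at each position is its vicinity.

Each argument draws one outgoing arc. On each side the arguments are consumed from the outside in, against adjacent types, so the subordinates are attached from the nearest to the farthest. The head labels the incoming arc or is the final $S$. Each valency gives one end of one discontinuous arc.

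Finally, in the projection of the entry's potential on a dual pair, the closing valencies come first. Otherwise this projection has an opening valency immediately followed by a closing one. By the first available condition, the first step to cancel either of them must cancel both. This is forbidden, since they have the same position. □

Neither move of $\le_{cr}$ loses an instance. So Lemma 1 also shows that $G\le_{cr}H$ implies $\Delta(G)\subseteq\Delta(H)$.

### 3.2 K-star revealing grammars

The next definition restates Definitions 25 and 26 of Béchet and Foret (2021) in the string notation.

**Definition 5 ($K$-star generalization)** A *$d$-segment* is a string whose letters are $d$ or iterated names, and which contains at least $K$ letters $d$ or at least one letter $d^*$. The grammar $\mathcal C^K(G)$ is the least superset of $G$ that is closed under the rule
$$\text{from }\alpha u\beta,\text{ where }u\text{ is a }d\text{-segment, add }\alpha d^*\beta\text{ and }\alpha\beta .$$
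The grammar $G$ is *$K$-star revealing* if $\Delta(\mathcal C^K(G))=\Delta(G)$.

The rule never lengthens an entry and introduces no new name or centre, so $\mathcal C^K(G)$ is finite and computable. By definition, $\mathcal C^K$ preserves inclusion and $\mathcal C^K(\mathcal C^K(G))=\mathcal C^K(G)$. In particular, $\mathcal C^K(G)$ is always $K$-star revealing.

**Definition 6 (Pumping)** A set $X$ of entries without iteration is *pumpable* if, for all strings $x,y$ and local names $d$,
$$x\,d^m\,y\in X\text{ for some }m\ge K\quad\Longrightarrow\quad x\,d^n\,y\in X\text{ for all }n\ge0 .$$

**Lemma 2** *For every CDG $G$, the set $[\![\mathcal C^K(G)]\!]$ is the least pumpable set containing $[\![G]\!]$.*

*Proof* *It is pumpable.* Let $xd^my$, with $m\ge K$, be an instance of $t\in\mathcal C^K(G)$. Write $t=\alpha u\beta$, where $u$ runs from the origin of the first letter of $d^m$ to the origin of the last. A letter of $u$ either is the origin of a letter of $d^m$, and so is $d$ or $d^*$, or produces nothing, and so is iterated. If $u$ has no $d^*$, it has $m$ letters $d$. Thus $u$ is a $d$-segment, and $\alpha d^*\beta\in\mathcal C^K(G)$.

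Since $u$ produces only letters $d$ in this instance, we have $x=x'd^p$ and $y=d^qy'$ with $x'\in[\![\alpha]\!]$ and $y'\in[\![\beta]\!]$. Hence $xd^ny\in[\![\alpha d^*\beta]\!]$ for all $n$.

*It is the least.* Let $X\supseteq[\![G]\!]$ be pumpable. We check that the rule of Definition 5 preserves the property $[\![t]\!]\subseteq X$. Suppose $[\![\alpha u\beta]\!]\subseteq X$, where $u$ is a $d$-segment. Replacing each $d^*$ of $u$ by $d^K$ and erasing its other iterated names gives an instance $d^m$ with $m\ge K$. So $xd^my\in X$ for all $x\in[\![\alpha]\!]$ and $y\in[\![\beta]\!]$. By pumping, $X$ contains $[\![\alpha d^*\beta]\!]$, and hence also $[\![\alpha\beta]\!]$. □

### 3.3 Inference algorithm

**Definition 7 (Algorithm $\mathbf{TGE}^{(K)}$)** For a vicinity $v$, let $g(v)$ be obtained by replacing each maximal run $d^m$ with $m\ge K$ by $d^*$. On input $\sigma[i]$, the algorithm returns
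$$H_i=\{g(v)\mid v\in V_i\},\qquad\text{where }V_i=\bigcup_{D\in\sigma[i]}V(D).$$
Its *closed variant* returns $\mathcal C^K(H_i)$.

The first algorithm is that of Béchet and Foret (2021, Fig. 5). Both can compute the next hypothesis from the current one and the new example alone.

**Example 1** In the DS of *John ran fast yesterday* (Béchet and Foret 2021, Example 5), the verb has the vicinity $N\langle\mathit{ran},S,\varepsilon\rangle AA$. For $K=2$ the algorithm records $N\langle\mathit{ran},S,\varepsilon\rangle A^*$, that is, $\mathit{ran}\mapsto[N\backslash S/A^*]$.

### 3.4 Learnability properties

Let $G$ be $K$-star revealing and let $\sigma$ be a training sequence for $G$.

**Lemma 3** *Both algorithms are monotonic, faithful and expansive on $\sigma$.*

*Proof* The sets $H_i$ and $\mathcal C^K(H_i)$ grow with $i$, which gives monotonicity. The finite set $V_i$ is itself a CDG, and
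$$V_i\ \subseteq\ [\![H_i]\!]\ \subseteq\ [\![\mathcal C^K(H_i)]\!]\ \subseteq\ [\![\mathcal C^K(V_i)]\!]\ \subseteq\ [\![\mathcal C^K(G)]\!]. \tag{1}$$
The first inclusion holds because $v\in[\![g(v)]\!]$, and the second because $H_i\subseteq\mathcal C^K(H_i)$. For the third, each run replaced by $g$ is a $d$-segment, so $H_i\subseteq\mathcal C^K(V_i)$. The fourth follows from Lemma 2, since $[\![V_i]\!]=V_i\subseteq[\![G]\!]$ by Lemma 1.

Applying Lemma 1 to (1) gives
$$\sigma[i]\subseteq\Delta(H_i)\subseteq\Delta(\mathcal C^K(H_i))\subseteq\Delta(\mathcal C^K(G))=\Delta(G).\qquad\square$$

**Lemma 4** *Both sequences of hypotheses are eventually constant.*

*Proof* By Lemma 1, each $v\in V_i$ is an instance of some $t\in G$. A letter of $t$ either produces at most $K-1$ letters of $v$, or produces part of a run that $g$ turns into a single letter. Hence $|g(v)|\le(K-1)|t|$. The letters of $g(v)$ are letters of $t$, with a star possibly added or removed. So all the $H_i$ lie in one finite set. They increase with $i$, so they are eventually constant, and then so are the $\mathcal C^K(H_i)$. □

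**Theorem 1** *For every $K\ge2$, the class of $K$-star revealing CDG is incrementally learnable from DS, both by $\mathbf{TGE}^{(K)}$ and by its closed variant. Every hypothesis of the closed variant is $K$-star revealing.*

*Proof* Take either algorithm. By Lemma 4 it has a final hypothesis $H$. By Lemma 3 it is incremental, and $\sigma[i]\subseteq\Delta(H)\subseteq\Delta(G)$ for all large $i$. Since $\sigma$ enumerates $\Delta(G)$, we get $\Delta(H)=\Delta(G)$. The last assertion was noted after Definition 5. □

### 3.5 A limit point for merged arcs

This subsection is not part of the proof. It shows that the second convention of Sect. 2.1 is necessary. We use the standard fact that a class containing an infinite strictly increasing chain of languages, together with its union, is not learnable (see Kanazawa 1998).

Suppose that identical parallel arcs were merged. Let $D_k$ be the DS on $ba^kc$ in which each word after the first governs its predecessor through a local arc $A$ and through discontinuous arcs $e$ and $f$. The grammar
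$$b\mapsto[A]^{\swarrow e\swarrow f},\qquad a\mapsto[A\backslash A]^{\nwarrow e\nwarrow f\swarrow e\swarrow f},\qquad c\mapsto[A\backslash S]^{\nwarrow e\nwarrow f}$$
generates $\{D_k\mid k\ge0\}$.

Given $n$, put $P_j=(\swarrow e)^j(\swarrow f)^{n+2-j}$ and $Q_j=(\nwarrow e)^j(\nwarrow f)^{n+2-j}$, and consider the grammar
$$b\mapsto[A]^{P_1},\qquad a\mapsto[A\backslash A]^{Q_jP_{j+1}}\ \ (1\le j\le n),\qquad c\mapsto[A\backslash S]^{Q_j}\ \ (1\le j\le n+1).$$
When the valencies still open to the left of a word are those of $P_j$, its closing valencies $Q_{j'}$ can all be cancelled only if $j'=j$. So the index rises by one at each $a$, and after merging this grammar generates $\{D_k\mid k\le n\}$.

None of these grammars has a $d$-segment, so all are $K$-star revealing. With merged arcs the class would therefore be unlearnable.

## 4 Simple K-star grammars

In our notation, a CDG is *simple $K$-star* (Béchet and Foret 2021, Definition 33) when, for every $d$, no $d$-segment occurring in an entry contains the unstarred letter $d$. Their Theorem 6 and Corollary 2 also follow from pumping.

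**Corollary 1** *Every simple $K$-star grammar is $K$-star revealing. Hence $\mathbf{TGE}^{(K)}$ learns these grammars incrementally.*

*Proof* Let $G$ be simple $K$-star, and apply the first half of the proof of Lemma 2 to an entry $t=\alpha u\beta$ of $G$. The $d$-segment $u$ now consists of iterated names, one of which is $d^*$. So $[\![\alpha d^*\beta]\!]\subseteq[\![t]\!]$, and $[\![G]\!]$ is pumpable. Lemma 2 gives $[\![\mathcal C^K(G)]\!]=[\![G]\!]$. We conclude by Lemma 1 and Theorem 1. □

**Example 2** The hypotheses of $\mathbf{TGE}^{(K)}$ can leave the class. We use two grammars from Example 10 of Béchet and Foret (2021). The target
$$a\mapsto[A],\qquad b\mapsto[B],\qquad c\mapsto[A^*\backslash B^*\backslash A^*\backslash S]$$
is simple 2-star. From the DS of $abbac$ alone, $\mathbf{TGE}^{(2)}$ assigns $[A\backslash B^*\backslash A\backslash S]$ to $c$. This hypothesis does not generate the one-word sentence $c$. Its 2-star generalization does, because $AB^*A$ is an $A$-segment. So the hypothesis is not 2-star revealing.

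## 5 Conclusion

On the instances of a grammar, $K$-star generalization is closure under pumping. The learner only pumps vicinities that it has seen, and pumping adds no structure to a $K$-star revealing target. Its entries have bounded length, so it converges. This proves the learnability theorem with no restriction on potentials or on the number of types per word.

We have not treated dispersed and choice iteration (Béchet et al. 2011). It would be interesting to know whether their generalization operators also have a description by a single closure rule on instances.
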